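# The Value of Advance Notice in Platooning Systems with Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trucks can announce their arrival before they reach a platooning station. We determine what this information is worth in the worst case for the station model of Gomides et al., which has capacity $L$, deadline $T$, waiting cost $\omega$, and a charge $K/L$ for each empty place in a released platoon. We compare a clairvoyant controller with the best controller that sees arrivals at least $xK/(\omega L)$ slots ahead. The worst case is taken over all arrival processes, all deadlines, and all costs obeying the model's cost ordering. For fixed $x\ge0$ and $L\to\infty$, the worst ratio of average costs is $(f(x)+o(1))\sqrt L$, where
$$f(x)^2=\sup_{k=1,2,\dots}\ \frac{k}{2(k+1)(1+kx)}.$$
Thus the worst ratio is asymptotic to $\sqrt{L/2}$ without notice, and $K/(\omega L)$ slots of notice halve it. The upper bound is attained by a randomized policy that does not know the traffic law and never lets a truck expire. For renewal traffic, including Bernoulli arrivals, the ratio is below $4$ even without notice, and it can approach $2$.

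*Index Terms:* Truck Platooning, Optimal Control, Online Algorithms, Prophet Inequalities.

## I. Introduction and Motivation

A platooning station holds trucks so that they can leave together. Its controller repeatedly faces the same choice: release an incomplete platoon now, or wait for a truck that may not come in time.

Gomides et al. [1] model this choice for a station with finite capacity and deadlines. In their model, a full platoon leaves for free, and every empty place is charged the same amount. Their controller learns of a truck only when it arrives.

In this work, we ask *how much the controller loses by not knowing future arrivals, and how much of this loss a given amount of notice recovers*.

The answer is shaped by the charge on empty places. Releasing $L-1$ trucks costs one place. If the missing truck arrives just afterwards and must leave alone, the same decision costs $L-1$ further places. We show that this asymmetry produces a square-root law.

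### A. Related Work

Two lines of work are relevant: 1) *platoon formation at stations* and 2) *online batching*.

In [1], the authors study the optimal policy under Bernoulli arrivals and compare heuristics with it. In [2], platooning policies are evaluated under correlated arrivals. In [3], an optimal release rule is compared by simulation with a rule that knows future arrivals.

With a fixed charge per batch and no capacity limit, online batching is the TCP acknowledgement problem. Its deterministic and randomized competitive ratios are $2$ and $e/(e-1)$ [4], [5]. In [6], the value of knowing the future is studied for this problem under Poisson arrivals. In [7], finite lookahead is shown to leave a gap to the offline optimum in a capacitated batching problem with adversarial input.

The closest work lets batches of the right size leave for free. For $L=2$ without deadlines, this is essentially matching with delays on two sources, which has deterministic ratio $3$ and randomized ratio $2$ [8], [9]. In [10], a batch is free if its size is a multiple of $L$ and otherwise pays a flat penalty. The deterministic ratio is then $\Theta(\log L/\log\log L)$.

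### B. Novelty and Main Contributions

As in [1], we consider a single station with capacity and deadline constraints. Unlike [1], we allow arbitrary traffic and advance notice. Similar to [10], we study how the ratio grows with $L$. Unlike [10], our penalty is proportional to the number of empty places, and our bounds cover randomized policies.

Our contributions are the following:

- We determine the worst-case ratio as $L\to\infty$, including its leading constant, for every fixed notice level $x$ (Theorem 1).
- We design a policy that attains this ratio on every arrival sequence and for every deadline.
- We bound the ratio by $4-3/(L+1)$ for renewal traffic, and show that it can approach $2$ for Bernoulli traffic with $L=2$ (Theorem 2).

Sections II and III describe the model and the control problem. Section IV states the main theorem and proves its lower bound. Sections V and VI define and analyze our policy. Section VII treats renewal traffic, and Section VIII concludes.

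## II. Platooning Model

We use the station of [1], with $L\ge2$. Time is divided into slots $t=1,2,\dots$. Let $e_t\in\{0,1\}$ indicate an arrival in slot $t$, and let $A_t=e_1+\dots+e_t$. The station starts empty, and each slot has three steps.

1. Every waiting truck loses one credit. A truck with no credit left expires and leaves at cost $\mathcal C_{\rm ex}$.
2. If $e_t=1$, a truck arrives with $T$ credits.
3. The controller either releases all trucks or holds them at cost $\omega>0$ each. A full platoon is always released.

Releasing $\ell\ge1$ trucks costs
$$\mathcal C_{\rm pt}(\ell)=(1-\ell/L)K,\qquad K=\gamma\,\mathcal C_{\rm ex},\quad 0<\gamma\le1. \tag{1}$$
The cost ordering of [1] requires $\ell\omega<\mathcal C_{\rm pt}(\ell)$ for $1\le\ell<L$. This is equivalent to
$$(L-1)\,\omega<K/L, \tag{2}$$
which we assume throughout. In all proofs and policy definitions, we choose units so that $K=1$. Then $\mathcal C_{\rm ex}\ge1$, and the waiting cost of one slot is less than $1/L$.

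## III. Control Problem Formulation

### A. Policies with Notice

A policy has *notice $H$* if its action in slot $t$ depends only on $e_1,\dots,e_{t+H}$ and on independent randomness. Let $\mathrm{cost}_N$ be its cost over the first $N$ slots. Let $\mathrm{OPT}_N$ be the least cost of any sequence of actions on the same arrivals. For a given arrival process, define
$$J_H=\inf_{\text{notice }H}\ \limsup_{N\to\infty}\frac{\mathbb E[\mathrm{cost}_N]}N,\qquad J_\infty=\limsup_{N\to\infty}\frac{\mathbb E[\mathrm{OPT}_N]}N.$$
The policies in the infimum may depend on the law of the arrivals.

We measure notice in units of $K/(\omega L)$ slots. This is the time in which one waiting truck incurs the price of one empty place. Let $R_L(x)$ be the least $R$ such that $J_H\le R\,J_\infty$ for every arrival process, every $T$, all costs satisfying (1)–(2), and every $H\ge xK/(\omega L)$.

### B. Paths

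It is convenient to let the controller pay for empty places at any time. A *path* on an interval of slots is a nondecreasing integer sequence $(u_t)$, which counts the places paid for. Its *load* is
$$q_t=(A_t+u_t)\bmod L.$$
Let $b_t$ be the number of arrivals in slots $t-T+2,\dots,t$. These are the trucks that may be held in slot $t$ without expiring in slot $t+1$. The path is *feasible* if $q_t\le b_t$ for all $t$. Its cost is
$$\frac{u_{\rm last}-u_{\rm first}}L+\omega\sum_t q_t .$$

**Lemma 1.** *Consider paths on $\{0,\dots,N\}$ with $u_0=A_0=0$.*

**a) From actions to paths:** *Some feasible path has cost at most $\mathrm{OPT}_N+1$.*

**b) From paths to actions:** *Any feasible path can be implemented slot by slot, at no greater cost and with no expirations.*

*Proof.* **a)** Take an optimal sequence of actions. Let $\chi_t=1$ if a truck with one credit is held in slot $t$, and let $\chi_t=0$ otherwise. Define $u_t$ as the number of empty places released so far plus $(L-1)\sum_{s\le t}\chi_s$.

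Then $q_t$ is the number of held trucks with at least two credits, so $q_t\le b_t$. Each slot with $\chi_t=1$ adds less than $1$ to the cost of the path. For $t<N$, this is covered by the expiration in slot $t+1$.

**b)** Release all trucks whenever $\lfloor(A_t+u_t)/L\rfloor$ increases. By induction, the number $n_t$ of held trucks satisfies $n_t\le q_t$, and this rule releases every full platoon. The held trucks are the most recent arrivals and $n_t\le b_t$, so none expires.

At most $(A_N+u_N-q_N)/L$ platoons are released, carrying $A_N-n_N$ trucks in total. They therefore have at most $u_N$ empty places. ∎

Only $u_t\bmod L$ affects the load. We may thus specify a path by its residues, using increments in $\{0,\dots,L-1\}$. Any change of residue costs less than $1$, and the residue with load zero is always feasible.

### C. Modelling Assumptions

The action is chosen after the arrival of the current slot is observed. Notice is exact, and arrivals do not depend on the actions.

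All ratios refer to the cost (1), under which a full platoon is free. Adding a constant charge per truck would preserve the optimal policies but change the ratios.

## IV. Characterization of the Value of Notice

For $x\ge0$, define
$$f(x)=\sup_{k=1,2,\dots}\sqrt{\frac{k}{2(k+1)(1+kx)}}. \tag{3}$$

**Theorem 1.** *For every fixed $x\ge0$,*
$$\lim_{L\to\infty}R_L(x)/\sqrt L=f(x).$$
*More precisely, the following properties hold.*

**a) Lower bound:** *For every $L\ge2$, we have $R_L(x)\ge f(x)\sqrt L$. This remains true when the traffic is restricted to stationary processes driven by a finite Markov chain.*

**b) Upper bound:** *There is a constant $c$, depending only on $x$, with the following property. Let $L\ge64$, let $T$ be arbitrary, assume (2), and let $H\ge xK/(\omega L)$. Then some randomized policy with notice $H$ never lets a truck expire and satisfies*
$$\mathbb E[\mathrm{cost}_N]\le\big(f(x)\sqrt L+cL^{1/3}\ln L\big)\,\mathrm{OPT}_N+cK\sqrt L$$
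*for every arrival sequence and every $N$.*

For $x>0$, the supremum in (3) is attained at the least $k$ with $k(k+1)x\ge1$. In particular,
$$f(0)=\frac1{\sqrt2},\qquad f(1/6)=\frac12,\qquad f(x)=\frac1{2\sqrt{1+x}}\quad\text{for }x\ge\tfrac12 .$$
We prove Property **a)** here and Property **b)** in Section VI.

*Proof of Property a).* Fix $k\ge1$, take $\gamma=1$, and set
$$\sigma=\frac{1+kx}L,\qquad a=\sqrt{\frac{2\sigma}{k(k+1)}},\qquad H=\Big\lceil\frac x{\omega L}\Big\rceil,\qquad G=\Big\lceil\frac a{\omega(L-1)}\Big\rceil .$$
We let $\omega\to0$ with $L$, $k$ and $x$ fixed, so that (2) eventually holds.

**Traffic:** Write arrival sequences as binary words, and define the block
$$B=1^{L-1}\,0^G\,1\,0^H.$$
It consists of a *burst* of $L-1$ trucks and one *straggler*. An episode is of one of the following types, where $\theta=1/(1+ka)$:

- Type $i$, for $1\le i\le k$, is the word $B^i$ and has probability $a\theta$.
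- Type $*$ is the word $B^k1^{L-1}$ and has probability $\theta$.

Let $n$ be the length of type $*$, and let $T=n+1$. Pad every episode with zeros to length $n+T$, so that the station is empty when it ends. Concatenate independent episodes and apply a uniform random shift. The result is stationary and is driven by a finite Markov chain.

**Clairvoyant cost:** On type $i$, wait for every straggler. This costs $ia+o(1)$.

On type $*$, release the first burst immediately, and let each straggler leave with the next burst. This costs $1/L+k\omega H+o(1)=\sigma+o(1)$. The expected cost per episode is thus at most
$$\theta\Big(\sigma+a^2\frac{k(k+1)}2\Big)+o(1)=2\theta\sigma+o(1).$$

**Cost with notice $H$:** Condition on the shift, the earlier episodes and the randomness of the policy. Run the policy on type $*$. Let $j$ be the least index such that it releases an incomplete platoon no later than the slot of the $j$th straggler. Set $j=k+1$ if there is no such index.

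On type $*$, the first $j-1$ bursts wait for their stragglers, which costs at least $(j-1)a$.

Now consider a type $i\ge j$. Up to the slot of the $j$th straggler, the policy sees nothing beyond block $j$. It therefore releases the same incomplete platoon as on type $*$. The episode contains $iL$ trucks, so either a truck expires or the number of empty places is a positive multiple of $L$. In both cases, the cost is at least $1$.

The expected cost per episode is hence at least
$$\theta(j-1)a+(k-j+1)a\theta=\theta ka .$$

**Conclusion:** Letting $\omega\to0$ gives
$$R_L(x)\ge\frac{ka}{2\sigma}=\sqrt{\frac{kL}{2(k+1)(1+kx)}} .$$
Taking the supremum over $k$ completes the proof. ∎

In short, waiting for a straggler is expensive because $L-1$ trucks wait together. The next $H$ slots hide whether this wait was useful, while the clairvoyant controller holds at most one truck during them.

## V. The Token Policy

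We now define the policy of Property **b)**. By ignoring surplus notice, we may assume that $H=\lceil x/(\omega L)\rceil$. Set
$$\beta=L^{-1/6}\le\tfrac12,\qquad m=\lfloor\beta L\rfloor,\qquad P=\Big\lceil\frac1{f(x)\,\omega L^{3/2}}\Big\rceil,\qquad \varepsilon=\omega LP .$$
By (2), we have $\omega L<1/(L-1)$. Hence
$$x\le\omega LH\le x+1,\qquad \varepsilon=\frac{1+O(L^{-1/2})}{f(x)\sqrt L}. \tag{4}$$
Here and below, implied constants depend only on $x$. The policy builds a feasible path, which is implemented by Lemma 1.

*a) Phases:* Split time into consecutive *phases*. Each phase is the longest interval, starting just after the previous phase, that admits a feasible path of cost at most $\beta$. The initial residue of this path is unrestricted, so phases are nonempty.

The *core* of a phase consists of its slots $t$ for which $t+H$ also belongs to the phase. In slot $t$, the controller knows whether $t$ is in the core. Outside the core, it knows the entire phase and follows a cheapest feasible path for it. The remaining steps describe its behaviour in the core, and they restart in every phase.

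*b) Guesses and offsets:* The controller runs one simulation for each *guess* $v\in\{0,\dots,L-1\}$ of the initial residue of a cheapest path. For this guess, *offset* $j\in\{0,\dots,m\}$ stands for the residue $v+j$.

Let $z_t\in\{m+1-L,\dots,m\}$ satisfy $A_t+v+z_t\equiv0\pmod L$. The load of offset $j$ in slot $t$ is
$$\begin{cases}j-z_t,& j\ge z_t,\\ L+j-z_t\ \ge(1-\beta)L,& j<z_t.\end{cases} \tag{5}$$
An offset is *feasible in slot $t$* if its load is at most $b_t$.

*c) Tokens:* The simulation starts with $P$ tokens at offset $0$. Every token has a *meter*, initially zero. In each slot $t$ of the phase:

1. Each token moves to the least feasible offset at or above its current offset. If there is none, it is discarded.
2. If $z_t\ge1$, a new token is created at offset $z_t$.
3. Each token, at offset $j$, adds $\omega(j-z_t)^+$ to its meter. It is discarded if the meter exceeds $\beta$.

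*d) Followers:* There are $P$ followers, which occupy distinct tokens, starting with the initial ones. After step 3, each follower whose token was discarded moves to an unoccupied token. Then, while some unoccupied token is strictly higher than an occupied one, the follower on the latter moves to the former. All choices are made by a fixed rule.

At the end of each slot, the followers thus occupy $P$ highest tokens. A follower's offset can decrease only when its token is discarded.

At the start of the phase, the controller draws one follower index uniformly at random. Let $g_t$ be the offset of this follower at the end of slot $t$.

*e) Using the notice:* In a core slot $t$, the controller can compute $g_t,\dots,g_{t+H}$. Let $\hat g_t$ be the largest $j$ for which there exist $s\in[t,t+H]$ and offsets
$$j=j_t\le j_{t+1}\le\dots\le j_s=g_s, \tag{6}$$
each feasible in its own slot. Taking $s=t$ shows that $\hat g_t$ exists and that $\hat g_t\ge g_t$.

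Guess $v$ *proposes* the residue $v+\hat g_t$. If its simulation is ever left with fewer than $P$ tokens, the guess proposes the residue with load zero from then on. Every proposal is feasible.

*f) Combining the guesses:* We use exponential weights with switching costs, as in Blum and Burch [11]. Let $c_t(v)\in[0,2]$ be the cost in slot $t$ of the path proposed by $v$. In slot $t$, the controller follows a random guess with distribution
$$\mu_t(v)\ \propto\ \exp\Big(-\beta\sum_{s<t}c_s(v)\Big),$$
where the sum runs over the current core. It changes its guess with probability equal to the total variation distance between successive distributions.

**Remark.** A token at offset $j$ records a slot in which every offset below $j$ held an almost full platoon. The probability that $g_t\ge j$ grows linearly with the number of tokens at or above $j$, until it reaches one.

## VI. Performance Analysis

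Fix an arrival sequence and a phase. If the phase is infinite, the argument applies to each of its finite initial parts.

Choose a cheapest feasible path for the phase and write it as $v^\star+r_t$. Here $r_t$ is nondecreasing, starts at $0$, and ends at some $U\le m$. Let $w_1$ be its waiting cost in the slots with $r_t\ge z_t$, and let $w_2$ be its waiting cost in the other slots. Then
$$U/L+w_1+w_2\le\beta. \tag{7}$$
We analyze the simulation for the guess $v^\star$.

### A. True and False Tokens

Call a token *false* if it is created in a slot with $z_t>r_t$. All other tokens, including the initial ones, are *true*. Let $F$ be the number of false tokens, and let $D$ be the number of slots in which $g_t$ decreases.

**Lemma 2.** *The following properties hold.*

**a) Survival:** *A true token stays at or below $r_t$ and is never discarded.*

**b) Order:** *If one true token is at or above another, it remains so. In particular, true tokens that meet stay together.*

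**c) Few decreases:** *We have $\omega LF\le w_2/(1-\beta)$ and*
$$\mathbb E[D]\le\frac FP\le\frac{w_2}{(1-\beta)\varepsilon}.$$

*Proof.* **a)** The offset $r_t$ is feasible and nondecreasing in $t$. Hence step 1 neither discards a true token nor moves it above $r_t$. Its meter is then at most $\sum_t\omega(r_t-z_t)^+=w_1\le\beta$.

**b)** Step 1 applies the same nondecreasing map to all tokens.

**c)** False tokens are created exactly in the slots counted by $w_2$. By (5), each such slot contributes at least $(1-\beta)\omega L$ to $w_2$. Only false tokens are discarded, and each discard affects at most one of the $P$ followers. ∎

In particular, the simulation for $v^\star$ always has at least $P$ tokens.

### B. Cost of Late Slots

A core slot $t$ is *late* if $\hat g_t<z_t\le r_t$. In such a slot, the proposed path holds an almost full platoon, while the cheapest path does not. The next lemma is the source of the function $f$.

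**Lemma 3.** *Let $x'=(x-\varepsilon)^+$. The expected waiting cost of the proposed path in late slots is at most*
$$\varepsilon L\,f(x')^2\,\big(U/L+w_1+2\beta^2\big).$$

*Proof.* Consider the core slots $t$ with $1\le z_t\le r_t$. Each creates a true token, which we also call $t$. Let $y_t(s)$ be its offset in slot $s\ge t$. Let $\nu(t)$ be the number of true tokens at or above $y_t(t+H)$ in slot $t+H$.

**Step 1: Probability of being late.** Suppose that $g_{t+H}\ge y_t(t+H)$. If $H=0$, then $\hat g_t\ge z_t$. If $H\ge1$, the sequence
$$y_t(t),\ \dots,\ y_t(t+H-1),\ g_{t+H}$$
satisfies (6), and again $\hat g_t\ge z_t$.

Since the followers occupy $P$ highest tokens, it follows that
$$\mathbb P(t\text{ is late})\le\big(1-\nu(t)/P\big)^+. \tag{8}$$
Call token $t$ *exposed* if $\nu(t)<P$.

**Step 2: Batches.** Partition the exposed tokens as follows. Take the earliest unassigned exposed token $t$ and call it a *leader*. Its *batch* consists of all unassigned exposed tokens that are present in slot $t+H$ at offset $y_t(t+H)$. This offset is the *label* of the batch, and it lies in $\{1,\dots,U\}$. Repeat until every exposed token is assigned.

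Fix a label $j$. Suppose that it has $k=k_j\ge1$ batches, with leaders $t_1<\dots<t_k$ and sizes $n_1,\dots,n_k$. In slot $t_i+H$, the tokens of batch $i$ are at offset $j$, and those of the earlier batches are at or above $j$.

Every token $t$ in batch $i$ has $t\ge t_i$. By Lemma 2b), we get $\nu(t)\ge n_1+\dots+n_i$. Writing $S=\sum_i n_i$, the sum of the bounds (8) over these batches is at most
$$\sum_{i=1}^k n_i\Big(1-\frac{n_1+\dots+n_i}P\Big)=S-\frac{S^2+\sum_i n_i^2}{2P}\le S-\frac{(k+1)S^2}{2kP}\le\frac{Pk}{2(k+1)}.$$
A late slot has waiting cost at most $\omega L$. By (3), the total expected waiting cost in late slots is therefore at most
$$\varepsilon\sum_{j=1}^U\frac{k_j}{2(k_j+1)}\le\varepsilon f(x')^2\Big(U+x'\sum_{j=1}^Uk_j\Big). \tag{9}$$

**Step 3: Counting leaders.** The *trail* of a leader $t$ is the set of points $(s,y_t(s))$ with $t\le s\le t+H$.

The trails of two leaders $t<t'$ are disjoint. This is clear if $t'>t+H$. Otherwise, a common point would put both tokens at the same offset in slot $t+H$, by Lemma 2b). Then $t'$ would belong to the batch of $t$.

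Fix a leader $t$. Every slot $s\in[t,t+H]$ with $y_t(s)\le z_s\le r_s$ creates a true token that is counted by $\nu(t)$. There are thus fewer than $P$ such slots. Consequently, at least $(H-P)^+$ points of the trail satisfy
$$z_s<y_t(s)\le r_s\qquad\text{or}\qquad r_s<z_s. \tag{10}$$

We now count these points slot by slot, using disjointness. A slot with $r_s\ge z_s$ contains at most $r_s-z_s$ of them, which is the load of the cheapest path. Each of the $F$ other slots contains at most $m$. Hence
$$\omega(H-P)^+\sum_jk_j\le w_1+\omega mF\le w_1+2\beta^2,$$
where the last inequality uses Lemma 2c) and (7).

**Conclusion:** By (4), we have $x'\le\omega L(H-P)^+$. Therefore $x'\sum_jk_j\le L(w_1+2\beta^2)$, and substituting into (9) proves the lemma. ∎

In short, $k$ batches with the same label cost at most $\varepsilon k/(2(k+1))$. The cheapest path pays for one empty place per label and for about $H$ slots of waiting per batch. These are the same two charges as in the lower bound.

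### C. Proof of Theorem 1b)

**Step 1: Cost of the correct guess.** Let $C^\star$ be the cost of the path proposed by $v^\star$ over the core. We split it into four parts.

*Changes of residue.* Suppose that $\hat g_t$ has a witness (6) with $s>t$. Removing the first term of the witness shows that $\hat g_{t+1}\ge\hat g_t$. Otherwise $\hat g_t=g_t$, while $\hat g_{t+1}\ge g_{t+1}$. Thus $\hat g$ decreases at most $D$ times.

An increase by $d$ costs $d/L$, and a decrease by $d$ costs $1-d/L$. The total is at most $D+\beta$.

*Waiting when $\hat g_t\ge z_t$.* The load is at most $(\hat g_t-g_t)+(g_t-z_t)^+$.

For the first term, $\hat g_t\le\max_{t\le s\le t+H}g_s$, and the total upward movement of $g$ is at most $m(1+D)$. By (4),
$$\omega\sum_t(\hat g_t-g_t)\le\omega Hm(1+D)\le(x+1)\beta(1+D).$$

For the second term, $\omega(g_t-z_t)^+$ is the amount added to the meter of the occupied token. Slots in which this token is true contribute at most $w_1$ in total. A false token carries at most one follower at a time, and its meter is at most $\beta$ while it survives. False tokens therefore contribute at most $\beta F/P$ in expectation.

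*Waiting when $\hat g_t<z_t$ and $r_t<z_t$.* This costs at most $\omega LF\le2\beta$.

*Waiting in late slots.* This is bounded by Lemma 3.

Adding the four parts and using Lemma 2c), we obtain
$$\mathbb E[C^\star]\le(1+O(\beta))\frac{w_2}\varepsilon+\varepsilon Lf(x')^2\Big(\frac UL+w_1+2\beta^2\Big)+O(\beta).$$
If $x=0$, then $x'=x$. If $x'>0$, then (3) gives $f(x')^2\le(x/x')f(x)^2$. Since also $f\le f(0)$, we have $f(x')^2\le(1+O(L^{-1/2}))f(x)^2$ in all cases. By (4) and (7),
$$\mathbb E[C^\star]\le(1+O(\beta))\,\beta f(x)\sqrt L. \tag{11}$$

**Step 2: Cost of combining the guesses.** Fix the follower index, and let $\bar c_t=\sum_v\mu_t(v)c_t(v)$.

For $y\in[0,2]$, we have $e^{-\beta y}\le1-\beta(1-\beta)y$. In slot $t$, the total unnormalized weight is thus multiplied by at most $e^{-\beta(1-\beta)\bar c_t}$. It starts at $L$ and ends at no less than $e^{-\beta C^\star}$. Hence
$$\sum_t\bar c_t\le\frac{C^\star+\beta^{-1}\ln L}{1-\beta}.$$

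Moreover, $\mu_{t+1}(v)\ge\mu_t(v)(1-\beta c_t(v))$. The guess therefore changes after slot $t$ with probability at most $\beta\bar c_t$, and each change adds at most $1$ to the cost.

Entering the core costs at most $1$, and the slots outside the core cost at most $1+\beta$. By (11), the expected cost of the phase is at most
$$\frac{1+\beta}{1-\beta}\Big(\mathbb E[C^\star]+\frac{\ln L}\beta\Big)+3\le\beta\Big(f(x)\sqrt L+O(L^{1/3}\ln L)\Big). \tag{12}$$

**Step 3: Number of phases.** Suppose that $n$ phases begin in the first $N$ slots. By maximality, any feasible path costs more than $\beta$ on each of the first $n-1$ phases extended by one slot.

Omitting the waiting cost of this extra slot loses less than $1/L$ and makes the charges disjoint. By Lemma 1a),
$$(n-1)(\beta-1/L)\le\mathrm{OPT}_N+1. \tag{13}$$

**Conclusion:** Combining (12), (13) and Lemma 1b) proves Property **b)**. Taking expectations over the arrivals gives
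$$R_L(x)\le f(x)\sqrt L+O(L^{1/3}\ln L).$$
Together with Property **a)**, this completes the proof of Theorem 1. ∎

## VII. Renewal Traffic

The traffic of Section IV places its long gaps at particular positions modulo $L$. Independent, identically distributed gaps cannot do this, and the ratio is then bounded.

**Theorem 2.** *Without notice, the following properties hold.*

**a) Renewal arrivals:** *If the interarrival times are independent and identically distributed with finite mean, then, for every $L\ge2$ and every $T$,*
$$J_0\le\Big(4-\frac3{L+1}\Big)J_\infty .$$

**b) Bernoulli arrivals:** *Let $L=2$, let $K/\omega=M\ge3$ be an integer, and let $T\ge M$. For Bernoulli arrivals with rate $p$,*
$$J_\infty=\frac{pK}{2\,(1+p(M-1))}.$$
*For $p=1/M$, we have $J_0=(2-1/M)J_\infty$.*

*Proof.* **a) Renewal arrivals.** Suppose that $n$ trucks are present, with $1\le n<L$. If the oldest has one credit, release them, and call the slot *forced*. Otherwise, release them with probability
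$$\rho_n=\frac{\omega n}{1+\omega n}.$$
In an unforced slot, the expected waiting cost is $(1-\rho_n)\omega n=\rho_n$.

**Step 1: Amortized cost.** Fix the arrivals, and let $q$ be the current load of the path from Lemma 1a). Set $\kappa=3L/(L+1)$ and define
$$\Psi=(1+\kappa)\,\frac{(q-n)\bmod L}L .$$
Arrivals and full platoons leave $\Psi$ unchanged. In each slot, let the path move before the policy acts. This move increases $\Psi$ by at most $1+\kappa$ times its cost.

When the policy releases $n$ trucks, its cost plus the change in $\Psi$ equals
$$-\kappa(1-n/L)+(1+\kappa)\mathbf 1\{q\ge n\}.$$
In a forced slot, $q\le b_t<n$, so this quantity is negative. In an unforced slot, $\rho_n\mathbf 1\{q\ge n\}\le\omega q$. The expected cost plus the change in $\Psi$ is then at most
$$\rho_n\big(1-\kappa(1-n/L)\big)+(1+\kappa)\,\omega q. \tag{14}$$
The second term is $1+\kappa$ times the waiting cost of the path. It remains to show that the first term has nonpositive long-run average.

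**Step 2: Averaging over a cycle.** A cycle runs from the first truck of one platoon to the first truck of the next. Cycles are independent and identically distributed, with finite mean length. Let $h_n$ be the expected number of slots per cycle in which exactly $n$ trucks are held. Then
$$h_n=\mathbb E\Big[\mathbf 1\{\text{the cycle has an $n$th truck}\}\sum_{i=1}^{\min(X,\,d_n-1)}(1+\omega n)^{-i}\Big].$$
Here $d_n$ is the credit of the oldest truck when the $n$th arrives, and $X$ is an independent interarrival time. The indicator, $d_n$ and $(1+\omega n)^{-1}$ are nonincreasing in $n$. Hence $h_n$ is nonincreasing.

The expected sum of the first term of (14) over a cycle is
$$\omega\sum_{n=1}^{L-1}h_n\cdot n\big(1-\kappa(1-n/L)\big). \tag{15}$$
The coefficients of $h_n$ sum to $L(L-1)/2-\kappa(L^2-1)/6=0$. They change sign at most once, from negative to positive. Since $h_n$ is nonincreasing, (15) is at most zero.

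The renewal-reward theorem now gives $J_0\le(1+\kappa)J_\infty$, as claimed.

**b) Bernoulli arrivals.** An unpaired truck costs at least $1/2$, with equality if it is released on arrival. Pairing two consecutive trucks separated by $X$ slots saves $\omega(M-X)$. Since $T\ge M$, every pair with a positive saving meets its deadline.

Let $\omega S_i$ be the largest total saving on the first $i$ trucks. Then $S_{i+1}=\max\{S_i,\,S_{i-1}+M-X_i\}$, where the gaps $X_i$ are independent and geometric. The increments $Y_i=S_i-S_{i-1}$ satisfy
$$Y_{i+1}=(M-X_i-Y_i)^+ .$$
This chain on $\{0,\dots,M-1\}$ can reach $0$ in one step from every state, so its stationary law is unique.

Put $\alpha=p/(1+p(M-1))$, and consider the law with mass $\alpha/p$ at $0$ and mass $\alpha$ at every other state. After one step, the mass at $y\ge1$ is
$$\alpha(1-p)^{M-y-1}+\alpha\big(1-(1-p)^{M-y-1}\big)=\alpha .$$
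This law is therefore stationary, and its mean is $\alpha M(M-1)/2$. Hence
$$J_\infty=p\Big(\frac12-\frac{\alpha(M-1)}2\Big)=\frac p{2(1+p(M-1))}.$$

Without notice, holding a truck for one slot costs $\omega$ and produces a pair, which saves $1$, with probability at most $p$. For $p=\omega=1/M$, immediate release is thus optimal, and $J_0=p/2$. ∎

## VIII. Conclusion

We studied the value of advance notice at a platooning station with capacity and deadline constraints. Under the cost ordering of [1] and for a fixed notice level $x$, the worst-case ratio to the clairvoyant cost is $(f(x)+o(1))\sqrt L$. The token policy attains this ratio without a traffic model. For renewal traffic, the ratio stays below $4$ even without notice.

Several questions remain open. Theorem 2 places the best universal constant between $2$ and $4$, for both renewal and Bernoulli traffic, but does not determine it. Theorem 1 keeps $x$ fixed, so it does not give the sharp ratio when $x$ grows with $L$. Finally, our lower bound uses a deadline longer than the notice, and shorter deadlines may allow a smaller ratio.
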